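# Is Clipping All You Need? A Short Proof of the Horizon-Independent Regret Bound for Behavior Cloning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foster, Block, and Misra (2024) showed that the regret of an imitation policy is controlled, with no explicit dependence on the horizon, by its trajectory-level Hellinger distance to the expert. For stochastic experts, their proof combines a stopping time, an auxiliary non-Markovian policy, and a concentration inequality for sums of advantages. Deterministic experts are handled by a separate argument. We give one elementary proof that covers both cases: clip the likelihood ratio, write it as a sum of increments, and apply Cauchy–Schwarz. The resulting bound has the same leading constant as the original, and removes both its logarithmic factor and its additive error term.

## 1 Introduction

Behavior cloning fits a policy to expert demonstrations by supervised learning. The policy is trained on the expert's states but evaluated on its own, so small errors might be expected to compound over a long episode (Ross and Bagnell, 2010). Foster, Block, and Misra (2024), henceforth FBM, showed that in the realizable setting the logarithmic loss avoids this cost. Their analysis pairs a classical guarantee for maximum likelihood with a new *regret decomposition*, which converts Hellinger distance between trajectory laws into rollout performance.

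The decomposition takes one line to state, but its proof for general experts takes several pages. This note addresses the following question:

> *Can the horizon-independent regret decomposition be proved, at full strength, from first and second moments alone?*

### 1.1 Background: Regret and Hellinger Distance

**Markov decision processes.** We use the setting of FBM. An episodic MDP has countable state and action spaces and horizon $H$. A policy $\pi$ generates a trajectory $o=(x_1,a_1,\dots,x_H,a_H)$ through $x_1\sim P_0$, $a_h\sim\pi_h(\cdot\mid x_h)$, and $x_{h+1}\sim P_h(\cdot\mid x_h,a_h)$. We write $\mathbb P^\pi$ and $\mathbb E^\pi$ for the induced law and expectation.

The rewards are $r_h=r_h(x_h,a_h)$, and the return is normalized so that
$$G:=\sum_{h=1}^H r_h\in[0,R].$$
Let $J(\pi)=\mathbb E^\pi[G]$. The value functions $V_h^\pi(x)$ and $Q_h^\pi(x,a)$ are the expectations of $\sum_{\ell\ge h}r_\ell$ under $\pi$, given $x_h=x$ and $(x_h,a_h)=(x,a)$ respectively.

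**Expert variance and Hellinger distance.** Fix an expert $\pi^\star$, which need not be optimal, and another policy $\widehat\pi$. The expert's advantages and variance are
$$A_h:=Q_h^{\pi^\star}(x_h,a_h)-V_h^{\pi^\star}(x_h),\qquad \sigma_{\pi^\star}^2:=\sum_{h=1}^H\mathbb E^{\pi^\star}[A_h^2].$$
The squared Hellinger distance between the two trajectory laws is
$$D^2:=D_{\mathsf H}^2\big(\mathbb P^{\widehat\pi},\mathbb P^{\pi^\star}\big)=\sum_o\Big(\sqrt{\mathbb P^{\widehat\pi}(o)}-\sqrt{\mathbb P^{\pi^\star}(o)}\Big)^2 .$$

**The regret decomposition of FBM.** Their Theorem 3.1 states that for $R\ge1$ and every $\varepsilon\in(0,e^{-1})$,
$$J(\pi^\star)-J(\widehat\pi)\le\sqrt{6\sigma_{\pi^\star}^2D^2}+O\big(R\log(R/\varepsilon)\big)\,D^2+\varepsilon. \tag{1}$$
Their Theorem 2.1 states that for deterministic $\pi^\star$,
$$J(\pi^\star)-J(\widehat\pi)\le 4R\,D^2. \tag{2}$$
Because of the logarithm, (1) does not imply (2).

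### 1.2 Contributions

1. **One short proof for all experts.** We derive (1) and (2) from a single argument, which uses only conditional expectation and the Cauchy–Schwarz inequality.
2. **A stronger bound.** The argument removes $\varepsilon$ and the logarithm from (1), and hence a $\log n$ factor from the guarantee for behavior cloning with $n$ demonstrations. Moving the clipping threshold brings either constant arbitrarily close to its best possible value.

### 1.3 Paper Organization

Section 2 states the result and its consequences, and Section 2.3 contains the complete proof. Section 3 compares it with the original. Related work and the proofs of the secondary results are in the appendix.

**Notation.** We write $(u)_+=\max\{u,0\}$. An expectation $\mathbb E$ without a superscript is taken under the expert.

## 2 Horizon-Independent Analysis for Deterministic and Stochastic Experts

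Our main result is a regret decomposition that holds for every pair of policies.

**Theorem 2.1 (Regret decomposition).** *For every $R>0$ and all, possibly stochastic, policies $\pi^\star$ and $\widehat\pi$,*
$$J(\pi^\star)-J(\widehat\pi)\le\sqrt{6\sigma_{\pi^\star}^2D^2}+3R\,D^2 .$$

This implies (1), since $\log(R/\varepsilon)\ge1$ in the range considered there. It also implies (2), since a deterministic expert has $A_h=0$ almost surely, and so $\sigma^2_{\pi^\star}=0$. No assumption is made on the supports of the two policies.

### 2.1 Consequences for Log-Loss Behavior Cloning

Given $n$ independent expert trajectories and a finite policy class $\Pi$, log-loss behavior cloning returns
$$\widehat\pi\in\operatorname*{arg\,max}_{\pi\in\Pi}\sum_{i=1}^n\sum_{h=1}^H\log\pi_h(a_h^i\mid x_h^i).$$
The usual analysis of maximum likelihood, reproduced in Appendix B.1, turns Theorem 2.1 into a sample complexity bound.

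**Corollary 2.1 (Regret of log-loss behavior cloning).** *Let $\pi^\star\in\Pi$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$J(\pi^\star)-J(\widehat\pi)\le\sqrt{\frac{12\,\sigma_{\pi^\star}^2\log(|\Pi|/\delta)}{n}}+\frac{6R\log(|\Pi|/\delta)}{n}.$$

This contains both Corollary 2.1 and Corollary 3.1 of FBM. The second term of the latter has an additional factor of $\log n$.

### 2.2 Optimality of the Constants

The constants $6$ and $3$ come from clipping the likelihood ratio at $2$. Other thresholds trade one constant against the other.

**Proposition 2.1 (General threshold).** *For every $c>0$,*
$$\big|J(\pi^\star)-J(\widehat\pi)\big|\le\sqrt{(4+2c)\,\sigma_{\pi^\star}^2D^2}+\Big(1+\frac2c\Big)R\,D^2 .$$
*Conversely, if $J(\pi^\star)-J(\widehat\pi)\le\sqrt{\alpha\,\sigma^2_{\pi^\star}D^2}+\beta RD^2$ holds for all MDPs and policies, then $\alpha\ge4$ and $\beta\ge1$.*

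In particular, letting $c\to\infty$ shows that the sharp form of (2) is $J(\pi^\star)-J(\widehat\pi)\le RD^2$.

### 2.3 Proving Theorem 2.1: Why Does Clipping Suffice?

Let $\mathcal F_h$ be the $\sigma$-algebra generated by $(x_1,a_1,\dots,x_{h-1},a_{h-1},x_h)$, the history just before $a_h$ is drawn. Define the likelihood ratio
$$L_h:=\prod_{\ell=1}^h\frac{\widehat\pi_\ell(a_\ell\mid x_\ell)}{\pi^\star_\ell(a_\ell\mid x_\ell)},\qquad L_0:=1,$$
which is almost surely well defined under the expert. Transition probabilities cancel, so $L_H=\mathbb P^{\widehat\pi}(o)/\mathbb P^{\pi^\star}(o)$. Writing each expectation as a sum over the expert's support, and using $G\ge0$, gives
$$\mathbb E[L_h\mid\mathcal F_h]\le L_{h-1},\qquad \mathbb E[L_H]\le1,\qquad \mathbb E[L_HG]\le J(\widehat\pi),\qquad \mathbb E\big[\sqrt{L_H}\big]=1-\tfrac12D^2. \tag{3}$$

**Proof of Theorem 2.1.** Set
$$U_h:=(2-L_h)_+,\qquad \xi_h:=U_h-U_{h-1},$$
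so that $\sum_{h=1}^H\xi_h=U_H-1$. By (3), $\mathbb E[U_h\mid\mathcal F_h]$ is at least $2-L_{h-1}$. It is also at least $0$, and therefore
$$\mathbb E[\xi_h\mid\mathcal F_h]\ge0. \tag{4}$$

*Step 1: The increments are small.* For $t\ge0$ we have $2-t\le3-2\sqrt t$. Hence, by (3),
$$\mathbb E[U_H^2]\le\mathbb E\big[(3-2\sqrt{L_H})^2\big]\le9-12\big(1-\tfrac12D^2\big)+4=1+6D^2 .$$
Next, $U_h^2-U_{h-1}^2=\xi_h^2+2U_{h-1}\xi_h$. The last term has nonnegative mean by (4), because $U_{h-1}\ge0$ is $\mathcal F_h$-measurable. Summing over $h$ gives the first bound below, and $u-1\le(u^2-1)/2$ gives the second:
$$\sum_h\mathbb E[\xi_h^2]\le\mathbb E[U_H^2]-1\le6D^2,\qquad \sum_h\mathbb E[\xi_h]=\mathbb E[U_H]-1\le3D^2. \tag{5}$$

*Step 2: The increments control the regret.* Let $B_h:=\mathbb E[G\mid\mathcal F_h]$, which lies in $[0,R]$. By the Markov property, $B_h=\sum_{\ell<h}r_\ell+V_h^{\pi^\star}(x_h)$ and $\mathbb E[G\mid\mathcal F_h,a_h]=A_h+B_h$. Thus
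$$
\begin{aligned}
J(\pi^\star)-J(\widehat\pi)
&\le\mathbb E[(1-L_H)\,G] &&\text{by (3)}\\
&\le\sum_h\mathbb E[\xi_h\,G] &&\text{since } 1-L_H\le U_H-1 \text{ and } G\ge0\\
&=\sum_h\mathbb E[\xi_hA_h]+\sum_h\mathbb E[\xi_hB_h] &&\text{by conditioning on }(\mathcal F_h,a_h)\\
&\le\sum_h\mathbb E[\xi_hA_h]+R\sum_h\mathbb E[\xi_h] &&\text{by (4), as } R-B_h\ge0 \text{ is }\mathcal F_h\text{-measurable}\\
&\le\sqrt{6\sigma_{\pi^\star}^2D^2}+3R\,D^2 &&\text{by Cauchy–Schwarz and (5).}\qquad\blacksquare
\end{aligned}
$$

## 3 Discussion

### 3.1 Why Is Concentration Unnecessary?

FBM start from the identity $J(\pi^\star)-J(\widehat\pi)=-\mathbb E^{\widehat\pi}[\sum_hA_h]$ and change measure from $\widehat\pi$ to $\pi^\star$. The range of $\sum_hA_h$ can grow with $H$ even when the return is bounded, so they stop the sum once it becomes large. Relating the stopped sum to regret requires a non-Markovian policy that switches from $\widehat\pi$ to $\pi^\star$. The moments of the stopped sum are bounded by optional stopping and Doob's maximal inequality. The probability of stopping is bounded by several applications of a time-uniform Freedman inequality, and this is where the logarithm enters.

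The proof in Section 2.3 never forms the sum of advantages along a trajectory. It changes measure in the return $G$, which is already bounded, and then pairs each $A_h$ with the single increment $\xi_h$. Clipping needs no separate error analysis: because $G\ge0$, it can only lower the estimate of $J(\widehat\pi)$. Its purpose is to make the squared increments sum to a Hellinger distance rather than a $\chi^2$-divergence. Its only cost is a nonnegative drift, which telescopes.

### 3.2 Conclusion and Future Work

Both regret decompositions of FBM follow from a second-moment bound on one bounded submartingale. The Markov property served only to identify $A_h$ with $\mathbb E[G\mid\mathcal F_h,a_h]-\mathbb E[G\mid\mathcal F_h]$. Taking this as the definition of the advantage, the same proof covers history-dependent policies, dynamics, and rewards. We have not determined whether the two best constants in Proposition 2.1, $\alpha=4$ and $\beta=1$, can be attained simultaneously.

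## Appendix A: Additional Related Work

**Hellinger distance in imitation learning.** The closest work is FBM, to whom the form of Theorem 2.1 and the variance $\sigma^2_{\pi^\star}$ are due. Rohatgi et al. (2025) and Sriraman et al. (2026) build on their reduction to study misspecified classes and noisy experts, respectively. We are not aware of an earlier proof of (1) other than the original.

**Second-order comparison of means.** Change-of-measure inequalities for Hellinger distance appear in Foster et al. (2021). A variance-dependent version is Lemma 4.3 of Wang et al. (2024a), with a simplified proof in Wang et al. (2024b, Lemma 1). Applied to the return, it bounds the regret by $O\big(\sqrt{\operatorname{Var}^{\pi^\star}[G]\,D^2}+RD^2\big)$. This implies neither (1) nor (2), because the variance of $G$ includes the randomness of the environment. A deterministic expert has $\sigma^2_{\pi^\star}=0$ but can have $\operatorname{Var}^{\pi^\star}[G]=R^2/4$. Step 2 of our proof avoids paying for this randomness because the likelihood ratio changes only when an action is drawn.

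**Origins of the ingredients.** Truncating importance weights is a standard device (Ionides, 2008), as is the observation that it underestimates a nonnegative reward (Bottou et al., 2013). Clipped likelihood ratios of trajectory prefixes are used in the methods of Liu et al. (2026) and Tangri and Calliess (2026). Bounding the squared increments of a nonnegative submartingale by expanding its square is classical; see, for example, Burkholder (1973). The telescoping in Step 2 is a weighted relative of the performance difference lemma (Kakade and Langford, 2002). Our contribution is to combine these ideas into a proof of Theorem 2.1.

## Appendix B: Proofs from Section 2

Nothing in this appendix is used in the proof of Theorem 2.1.

### B.1 Proof of Corollary 2.1

The argument is the standard one for maximum likelihood (Wong and Shen, 1995; Zhang, 2006). Let $t=2\log(|\Pi|/\delta)/n$, and fix $\pi\in\Pi$ with $D^2_{\mathsf H}(\mathbb P^\pi,\mathbb P^{\pi^\star})>t$. Since $\pi^\star\in\Pi$ and transition probabilities cancel, the algorithm can select $\pi$ only if
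$$\prod_{i=1}^n\sqrt{\mathbb P^\pi(o^i)/\mathbb P^{\pi^\star}(o^i)}\ge1 .$$
By Markov's inequality, independence, and the last identity in (3), this event has probability at most
$$\Big(1-\tfrac12D^2_{\mathsf H}(\mathbb P^\pi,\mathbb P^{\pi^\star})\Big)^n\le e^{-nt/2}=\frac{\delta}{|\Pi|}.$$
A union bound shows that $D^2\le t$ with probability at least $1-\delta$. Theorem 2.1 completes the proof. $\blacksquare$

### B.2 Proof of Proposition 2.1

**Upper bound.** Repeat the proof of Theorem 2.1 with $U_h=(1+c-L_h)_+$. Then $U_0=c$, inequality (4) holds as before, and $1-L_H\le U_H-c=\sum_h\xi_h$. Since $1+c-t\le c+2-2\sqrt t$ for $t\ge0$,
$$\mathbb E[U_H^2]\le(c+2)^2-4(c+2)\big(1-\tfrac12D^2\big)+4=c^2+(4+2c)D^2 .$$
Using $u-c\le(u^2-c^2)/(2c)$, the bounds in (5) become
$$\sum_h\mathbb E[\xi_h^2]\le(4+2c)D^2,\qquad\sum_h\mathbb E[\xi_h]\le\Big(1+\frac2c\Big)D^2 .$$
Step 2 now gives the claimed bound on $J(\pi^\star)-J(\widehat\pi)$. Replacing $G$ by $R-G\in[0,R]$ negates the regret and every $A_h$, which gives the bound on $J(\widehat\pi)-J(\pi^\star)$.

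**Lower bounds.** Take $H=1$, a single state, and two actions with rewards $R$ and $0$. Let $\pi^\star$ and $\widehat\pi$ choose the first action with probabilities $p$ and $p-t$, so the regret is $Rt$.

- If $p=1/2$, then $\sigma^2_{\pi^\star}=R^2/4$ and $D^2=2-\sqrt{1-2t}-\sqrt{1+2t}=t^2+O(t^4)$. Letting $t\downarrow0$ forces $\alpha\ge4$.
- If $p=1$, then $\sigma^2_{\pi^\star}=0$ and $D^2=2-2\sqrt{1-t}=t+O(t^2)$. Letting $t\downarrow0$ forces $\beta\ge1$. $\blacksquare$
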